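# A Counting Proof of the PageRank Bound for an Unsymmetrized Grigoriadis–Khachiyan Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—For a stochastic $n\times n$ matrix $P$, we seek a probability vector $\mathbf p$ with $\max_i(P^{\mathrm T}\mathbf p-\mathbf p)_i\le\varepsilon$. A theorem of Gasnikov and Dmitriev asserts that the Grigoriadis–Khachiyan algorithm, applied to a symmetrized game with step $\varepsilon/2$, finds one with probability at least $1-\sigma$ in $12\varepsilon^{-2}\ln((2n+1)/\sigma)$ iterations. We prove this guarantee, with the same constant and the same bound on the number of operations, for the same iteration applied directly to $P^{\mathrm T}-I$ with any fixed step $\eta\ge1/6$. The proof expands one square and counts trajectories, and it bounds the Euclidean norm of the residual. Some change to the original statement is unavoidable: it fails for a matrix with a dense column and $\varepsilon$ close to 1. For the unchanged symmetrized algorithm, we prove it with accuracy $5\varepsilon/2$.

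**Keywords:** PageRank, Grigoriadis–Khachiyan algorithm, randomization, matrix game, hunger game.

## 1. INTRODUCTION

Ranking web pages as in [1] amounts to solving $P^{\mathrm T}\mathbf p=\mathbf p$ in the unit simplex $S_n(1)$, where $P$ is a row-stochastic matrix of very large order $n$. Put $A=P^{\mathrm T}-I$. Following [2], we measure the error of $\mathbf p\in S_n(1)$ by

$$f(\mathbf p)=\max_{\mathbf u\in S_n(1)}\langle\mathbf u,A\mathbf p\rangle=\max_i\,(A\mathbf p)_i .$$

The components of $A\mathbf p$ sum to zero and do not exceed 1, so

$$0\le f(\mathbf p)\le\min\{1,\|A\mathbf p\|_2\}.\tag{1}$$

Throughout, $n\ge2$, $\varepsilon,\sigma\in(0,1)$, and

$$L=\ln(2n+1)+\ln(\sigma^{-1}),\qquad T=\lceil12L\varepsilon^{-2}\rceil.\tag{2}$$

The theorem in [2, Section 5] states that $T$ iterations of the Grigoriadis–Khachiyan algorithm [3] give $0\le f(\mathbf p)\le\varepsilon$ with probability at least $1-\sigma$. It also bounds the number of operations by

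$$O\left(n+\frac{s\ln n\,\ln(n/\sigma)}{\varepsilon^2}\right)\tag{3}$$

when each row and column of $P$ has at most $s$ nonzero entries. There the algorithm is run with step $\varepsilon/2$ on a skew-symmetric matrix of order $2n+1$ built from $A$.

Skew symmetry and a small step are designed for arbitrary games. For PageRank, one can rely instead on the fact that an average taken with a row of $P$ never exceeds a maximum. We therefore run the same iteration on $A$ itself, with a constant step. All the quantitative assertions above then follow in a few lines (Theorem 1).

**Remark 1.** Theorem 1 thus differs from the theorem of [2] in the input matrix and in the step. With the original matrix and step, the statement holds with $5\varepsilon/2$ in place of $\varepsilon$ (Theorem 2), but is false as printed (Theorem 3). Our counterexample has $s=n$ and $\varepsilon$ close to 1. We do not know whether the printed constant is valid for that algorithm when $\varepsilon$ is small or $s\ll n$.

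Section 2 compares our argument with earlier ones. Section 3 describes the algorithm and states the main result. Section 4 treats the symmetrized algorithm and is not needed for Theorem 1. The proofs are in the Appendix.

## 2. OVERVIEW AND DISCUSSION OF KNOWN PROOFS

The table lists guarantees at confidence level $1-\sigma$. Each method has complexity (3).

| Source | Iteration | Number of iterations | Objective | Argument |
|---|---|---|---|---|
| Gasnikov, Dmitriev [2], after [3] | Symmetrized game | $12L\varepsilon^{-2}$ (see Remark 1) | $f$ | Exponential potential, Taylor bound, Markov's inequality, recovery of $\mathbf p$ |
| Anikin et al. [4, Theorem 3] | Two players | $16(\ln 2n+8\ln(2/\sigma))\varepsilon^{-2}$ | $\Vert A\mathbf p\Vert_\infty$ | Analysis of randomized mirror descent |
| van Apeldoorn, Gilyén [5, Lemma 1] | Two players | $16\ln(n^2/\sigma)\varepsilon^{-2}$ | $f$ | Product of exponential potentials, Taylor bound, Markov's inequality |
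| Theorem 1 | One player | $12L\varepsilon^{-2}$ | $\Vert A\mathbf p\Vert_2$ | Expansion of a square, count of trajectories |

The simplest complete earlier proof known to us is the one in [5], which already avoids symmetrization. Like [2, 3], it computes the expected change of an exponential potential, cancels the first-order terms, and balances the second-order error against the step. Our proof uses no expectations, no Taylor estimate, and no opposing player. In exchange, it is specific to stochastic matrices, whereas [3, 5] treat general games.

Two earlier ideas enter the argument. First, when the step tends to infinity, our iteration becomes, up to tie-breaking, the deterministic *hunger game* of Li and Propp [6]. They prove convergence at rate $O(1/T)$ with a constant depending on the chain. Second, bounding a sum of vectors by expanding its squared norm one term at a time is the device behind Blackwell's approachability theorem [7] and Novikoff's analysis of the perceptron [8]. What we add is that, under exponential weights, the same expansion bounds the probability of each individual trajectory.

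## 3. GRIGORIADIS–KHACHIYAN ALGORITHM WITHOUT SYMMETRIZATION

For a square matrix $C=\|c_{ik}\|$ and a step $\eta>0$, let $\mathrm{GK}(C,\eta)$ denote the following iteration from [2, 3]. Here $\mathbf e=(1,\dots,1)^{\mathrm T}$.

**Step 1.** Start: set the counters $\mathbf X:=\mathbf 0$ and the weights $\mathbf w:=\mathbf e$.

**Step 2.** Sampling: draw an index $k$ with probability $q_k=w_k/\sum_iw_i$.

**Step 3.** Update: increase $X_k$ by 1, and multiply each $w_i$ by $\exp(\eta c_{ik})$.

**Step 4.** Stopping: after $T$ draws, return $\mathbf x=\mathbf X/T$; until then, repeat Steps 2 and 3.

At all times,

$$w_i=\exp\big(\eta(C\mathbf X)_i\big).\tag{4}$$

**Remark 2 (cost).** As in [2], we count operations on real numbers, including exponentials and biased coin tosses, and ignore rounding. We also use the data structure of [2]: a balanced binary tree with the weights at its leaves and subtree sums at its other vertices. To draw an index, descend from the root, choosing each child with probability proportional to its sum. To change a weight, recompute the sums above it. Each of these operations costs $O(\ln n)$.

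Let $C=A$, and let every row of $P$ be given as a list of at most $s$ nonzero entries. Then Step 3 changes at most $s+1$ weights. Building the tree and writing the output cost $O(n)$. The total is $O(n+Ts\ln n)$, which is (3).

**Theorem 1.** *Let $P$ be any stochastic matrix, let $\eta\ge1/6$, and let $T$ be given by (2). With probability at least $1-\sigma^T\ge1-\sigma$, the output $\mathbf p=\mathbf X/T$ of $\mathrm{GK}(A,\eta)$ satisfies*

$$0\le f(\mathbf p)\le\|A\mathbf p\|_2\le\varepsilon .$$

*If each row of $P$ has at most $s$ nonzero entries, the number of operations is bounded by (3).*

Note that $\mathrm{GK}(A,1/6)$ coincides with $\mathrm{GK}(A/(3\varepsilon),\varepsilon/2)$. One may therefore keep the update rule of [2] verbatim and rescale the game instead of symmetrizing it.

**Remark 3.** Suppose that $k$ is always chosen to maximize $(A\mathbf X)_k$, as in [6]. Then inequality (5) below gives $\|A\mathbf X\|_2^2\le2t$ after $t$ steps. This deterministic rule thus reaches $\|A\mathbf p\|_2\le\varepsilon$ in $\lceil2\varepsilon^{-2}\rceil$ steps, for every $n$ and $P$.

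## 4. SYMMETRIZED ALGORITHM

The algorithm in [2] is $\mathrm{GK}(B,\varepsilon/2)$, where

$$B=\begin{bmatrix}0&A&-\mathbf e\\-A^{\mathrm T}&0&\mathbf e\\\mathbf e^{\mathrm T}&-\mathbf e^{\mathrm T}&0\end{bmatrix}.$$

Its output $\mathbf x=(\mathbf y,\mathbf z,u)$ is converted into $\mathbf p=\mathbf z/(\mathbf e^{\mathrm T}\mathbf z)$.

The proof in [2] relies on the assertion that $B\mathbf x\le\delta\mathbf e$ implies $f(\mathbf p)\le2\delta$. This implication is false even for small $\delta$. Let $P$ exchange two states, let $0<\delta\le1/5$, and take

$$u=\delta,\qquad y_1=y_2=\frac{1-\delta}4,\qquad z_{1,2}=\frac{1-\delta}4\mp\delta .$$

Then $B\mathbf x\le\delta\mathbf e$, but $f(\mathbf p)=4\delta/(1-\delta)$. The next two results give a corrected statement and show that a correction is necessary.

**Theorem 2.** *Let $P$ be any stochastic matrix, and let $T$ be given by (2). With probability at least $1-\sigma$, the algorithm $\mathrm{GK}(B,\varepsilon/2)$ yields $\mathbf z\ne\mathbf 0$ and $0\le f(\mathbf p)\le5\varepsilon/2$. If each row and column of $P$ has at most $s$ nonzero entries, it can be implemented within the bound (3).*

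Running this algorithm with $2\varepsilon/5$ in place of $\varepsilon$ therefore gives accuracy $\varepsilon$ in $\lceil75L\varepsilon^{-2}\rceil$ iterations.

**Theorem 3.** *There exist a large $n$, numbers $\varepsilon,\sigma\in(0,1)$ with $\varepsilon$ close to 1, and a stochastic matrix $P$ with a dense column such that, after the number of iterations (2), $\mathrm{GK}(B,\varepsilon/2)$ yields $f(\mathbf p)>\varepsilon$ with probability greater than $\sigma$. The matrix can also be taken positive, and hence irreducible and aperiodic.*

## APPENDIX

### Proof of Theorem 1

Put $\mathbf r=A\mathbf X$. Drawing $k$ replaces $\mathbf r$ by $\mathbf r'=\mathbf r+\mathbf P_k-\mathbf e_k$, where $\mathbf P_k$ is the $k$th row of $P$ and $\mathbf e_k$ is the $k$th unit vector. Since $\mathbf P_k$ is a probability vector, $\langle\mathbf r,\mathbf P_k\rangle\le\max_ir_i$ and $\|\mathbf P_k-\mathbf e_k\|_2^2\le2$. Expanding the square gives

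$$\tfrac12\|\mathbf r'\|_2^2-\tfrac12\|\mathbf r\|_2^2\le1+\max_ir_i-r_k.\tag{5}$$

By (4) and (5), the probability of this draw is

$$q_k\le\exp\Big(\eta\big(r_k-\max_ir_i\big)\Big)\le\exp\Big(\eta\big(1+\tfrac12\|\mathbf r\|_2^2-\tfrac12\|\mathbf r'\|_2^2\big)\Big).$$

Multiply these bounds along a fixed sequence of $T$ draws with output $\mathbf p$. The exponents telescope from $\mathbf r=\mathbf 0$ to $\mathbf r=TA\mathbf p$, so the sequence has probability at most

$$\exp\Big(\eta T\big(1-\tfrac12T\|A\mathbf p\|_2^2\big)\Big).$$

If $\|A\mathbf p\|_2>\varepsilon$, this is at most $e^{\eta T(1-6L)}\le e^{T(1/6-L)}$. There are only $n^T$ sequences, so

$$\Pr\big(\|A\mathbf p\|_2>\varepsilon\big)\le\big(ne^{1/6-L}\big)^T=\left(\frac{e^{1/6}n}{2n+1}\,\sigma\right)^T\le\sigma^T .$$

The remaining assertions are (1) and Remark 2. ∎

### Proof of Theorem 2

We use the potential $\Phi=\sum_iw_i$ of [3], with $\eta=\varepsilon/2$. Since $b_{ki}=-b_{ik}$ and $|b_{ik}|\le1$, pairing the terms $(i,k)$ and $(k,i)$ gives, for one iteration,

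$$E[\Phi'\mid\mathbf X]=\Phi\sum_{i,k}q_iq_ke^{\eta b_{ik}}=\Phi\sum_{i,k}q_iq_k\cosh(\eta b_{ik})\le\Phi e^{\eta^2/2}.$$

Initially $\Phi=2n+1$. By Markov's inequality, the final value of $\Phi$ is at most $\exp(L+\eta^2T/2)$ with probability at least $1-\sigma$. On this event, (4) gives

$$B\mathbf x\le\Big(\frac L{\eta T}+\frac\eta2\Big)\mathbf e\le\delta\mathbf e,\qquad\delta=\frac{5\varepsilon}{12}<\frac12 .$$

In blocks, this reads

$$A\mathbf z\le(u+\delta)\mathbf e,\qquad\mathbf y-P\mathbf y+u\mathbf e\le\delta\mathbf e,\qquad\mathbf e^{\mathrm T}\mathbf y-\mathbf e^{\mathrm T}\mathbf z\le\delta .$$

The second inequality, taken at a largest component of $\mathbf y$, gives $u\le\delta$. The third then gives $2\mathbf e^{\mathrm T}\mathbf z\ge1-u-\delta\ge1-2\delta>0$, and the first gives $(1-2\delta)f(\mathbf p)\le4\delta$. As $f(\mathbf p)\le1$, we obtain $f(\mathbf p)\le6\delta=5\varepsilon/2$.

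For the cost, keep one tree for each of the two blocks of length $n$. Store their common factors $\exp(\mp\eta X_{2n+1})$ and the last weight separately. A draw first selects a block according to its total weight and then descends its tree. Every update, including the one for $k=2n+1$, changes at most $s+1$ leaves and $O(1)$ scalars. This gives (3). ∎

### Proof of Theorem 3

Let $m$ be a sufficiently large integer, and set

$$\varepsilon=1-1/m,\qquad\eta=\varepsilon/2\in[1/4,1/2],\qquad n=\lceil e^{\eta m}\rceil+1,\qquad g=\lceil8\ln m\rceil .$$

All constants below are absolute. Let every row of $P$ equal $\mathbf e_1$, so that $f(\mathbf p)=1-p_1$. We show that, with probability $e^{-O(\ln^2m)}$, the index of $z_1$ is avoided for $6m+\Omega(\sqrt m)$ iterations.

**1. Reduction to five letters.** Divide the $2n+1$ indices into five groups, named by the letters below. Let $N_a$ be the number of draws so far from group $a$, and define the following scores.

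| Letter $a$ | Coordinates | Score $h_a$ |
|---|---|---|
| $0$ | $y_2,\dots,y_n$ | $m-N_2$ |
| $1$ | $y_1$ | $N_3-N_2$ |
| $2$ | $u$ | $N_0+N_1-N_3$ |
| $3$ | $z_2,\dots,z_n$ | $m+N_2-N_1$ |
| $*$ | $z_1$ | $N_2$ |

Consider at most $7m$ draws. As long as $*$ has not occurred and no index of group 0 has been repeated, (4) shows that group $a$ has total weight $e^{\eta h_a}(1+O(m/n))$. A draw from group 0 repeats an index with probability $O(m/n)$. Since $m^2/n\to0$, every word in $0,1,2,3$ of length at most $7m$ has at least half the probability that it has in the five-letter process with weights exactly $e^{\eta h_a}$. We work with that process from now on.

Call a letter *idle* if its score is at least $g$ below the largest score. An idle letter is drawn with probability at most $e^{-\eta g}\le m^{-2}$. Suppose that certain letters are absent from a word and idle throughout it. Then the probability of the word is at least $(1-4m^{-2})^{7m}\ge1/2$ times its probability in the process with those letters deleted.

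**2. Reaching a balanced state.** Prescribe four consecutive stages:

- (a) $m-g$ zeros and $m-g$ threes, in any order;
- (b) $g$ ones;
- (c) $m-2g$ zeros;
- (d) the word $123$, repeated $2g$ times.

During (a), $h_0=h_3=m$ and the other letters are idle. This stage therefore has probability at least $\frac12\binom{2(m-g)}{m-g}4^{-(m-g)}\ge1/(4m)$. During (c), all letters except 0 are idle, so this stage has probability at least $1/2$. In each of the $7g$ draws of (b) and (d), the prescribed letter has score at least $m-g-1$, and no score exceeds $m$. Each of these draws has probability at least $e^{-\eta(g+1)}/5$.

Consequently, with probability at least $e^{-O(g^2)}$, the first $3m+3g$ draws avoid $*$ and lead to

$$h_1=h_2=h_3=m-g,\qquad h_0=m-2g,\qquad h_*=2g .$$

**3. The three-letter process.** Restart the clock at this state and delete the letters 0 and $*$. For $a=1,2,3$, put $d_a=h_a-(m-g)$, and let $M_t=\max_ad_a$ at time $t$. Drawing $k$ raises $d_{k+1}$ by 1 and lowers $d_{k-1}$ by 1, with indices modulo 3. Hence $d_1+d_2+d_3=0$, and the law of the process is invariant under cyclic shifts of the letters.

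This is the rock–paper–scissors game. Outward drift is a known feature of deterministic multiplicative weights in such games [9]. We need the following version for the sampled process:

$$EM_\tau=\Omega(\sqrt\tau)\qquad\text{as }\tau\to\infty.\tag{6}$$

To prove it, let $F_t=E\ln\sum_ae^{\eta d_a}$, so that $\eta EM_t\le F_t\le\eta EM_t+\ln3$. Let $\mathbf q$ be the sampling distribution at time $t$. Drawing $k$ multiplies the sum under the logarithm by $\sum_aq_ae^{\eta\beta_{ak}}$, where $\beta$ is skew-symmetric and each of its columns is a permutation of $(-1,0,1)$.

For a random variable with $|\xi|\le1/2$, we have $\ln Ee^\xi\ge E\xi+\frac14\operatorname{Var}\xi$. This follows by applying $e^x\ge1+x+x^2/3$, valid for $|x|\le1$, to $\xi-E\xi$. Take $\xi=\eta\beta_{ak}$ with $a$ distributed according to $\mathbf q$. Its variance is at least $\frac12\eta^2(1-\|\mathbf q\|_2^2)$, and its mean vanishes after averaging over $k$.

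Let $k_t$ denote the $t$th letter. One draw increases each $q_a$ by a factor of at most $e$, so $\Pr(k_{t+1}\ne k_{t+2})\le e\,E(1-\|\mathbf q\|_2^2)$. Therefore, for a constant $c_1>0$,

$$F_{t+1}-F_t\ge c_1\Pr(k_{t+1}\ne k_{t+2}).\tag{7}$$

In particular, $F_t$ is nondecreasing, and $EM_t\le4F_\tau$ for $t\le\tau$.

Put $\ell=\lceil24F_\tau\rceil$ and let $t+\ell\le\tau$. If $k_{t+1}=\dots=k_{t+\ell}$, then some $d_a$ increases by $\ell$ from a value at least $-2M_t$, so $2M_t+M_{t+\ell}\ge\ell$. By Markov's inequality, this has probability at most $1/2$. Hence (7) gives $F_{t+\ell}-F_t\ge c_1/2$, and so $F_\tau\ge\frac12c_1\lfloor\tau/\ell\rfloor$. Since $F_\tau\ge\ln3$, it follows that $\tau=O(F_\tau^2)$, which proves (6).

**4. The deleted letters stay idle.** Along the three-letter process, 0 is always idle, because $h_0\le m-2g$ and $M_t\ge0$. Among the first $t$ letters, the number of twos is $(t+d_3-d_1)/3$. Therefore

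$$\max(h_1,h_2,h_3)-h_*=m-3g-\frac t3+R_t,\qquad R_t=M_t-\frac{d_3-d_1}3.\tag{8}$$

Since the $d_a$ sum to zero, $|d_3-d_1|\le3M_t$, and so $0\le R_t\le2M_t\le2t$. Thus $*$ is idle up to time $\tau=3m-12g$, when the gap (8) equals $g+R_\tau$.

By cyclic symmetry and (6), $ER_\tau=EM_\tau\ge4c\sqrt m$ for a constant $c>0$. As $R_\tau\le6m$, we have $R_\tau\ge2c\sqrt m$ with probability at least $c/(3\sqrt m)$. The gap (8) changes by at most 2 per draw, so on this event $*$ stays idle for $\lfloor c\sqrt m\rfloor$ further draws.

**5. Conclusion.** Put $T=6m-9g+\lfloor c\sqrt m\rfloor\le7m$. By parts 1–4, with probability at least $e^{-O(\ln^2m)}$, the algorithm has $z_1=0$ and $\mathbf z\ne\mathbf 0$ after $T$ iterations. In that case $f(\mathbf p)=1>\varepsilon$.

Choose $\sigma=(2n+1)e^{-\varepsilon^2T/12}$, so that $T$ is exactly the number in (2). Then

$$\ln\sigma=\frac m2-\frac T{12}+O(1)=-\frac c{12}\sqrt m+O(\ln m).$$

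For large $m$, we thus have $\sigma<1$, and the failure probability exceeds $\sigma$.

Finally, fix such an $m$. There are finitely many sequences of draws, and both the probability of a sequence and the value of $f$ at its output depend continuously on $P$. The strict inequalities therefore persist for all positive stochastic matrices sufficiently close to $P$. ∎
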